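# A Short Proof of the Constrained Cramér–Rao Bound for Low-Rank Matrix Reconstruction in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Tang and Nehorai's constrained Cramér–Rao bound (CRB) for locally unbiased estimation of a matrix of rank at most $r$ from linear measurements in Gaussian noise. As in the original theorem, the sensing operator is assumed injective on the subspace that defines the bound. The proof expands one scalar square formed from two test points. It uses no differentiation under the integral sign, matrix covariance inequality, or pseudoinverse. The same square proves their theorem that, with fewer measurements than entries, the mean-square error (MSE) of a locally unbiased estimator is infinite at matrices of rank less than $r$. By a separate argument, we show that this conclusion holds at matrices of rank $r$ as well. Here local unbiasedness means that the bias is exactly zero at all nearby matrices of rank at most $r$.**

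***Index Terms*—Barankin bound, constrained Cramér–Rao bound, low-rank matrix reconstruction, matrix completion, mean-square error, unbiased estimation.**

## I. Introduction

MATRIX completion, system identification, and quantum state tomography all call for estimating a matrix $X\in\mathbb{R}^{n\times p}$ of small rank from noisy linear data

$$y=\mathcal{A}(X)+w\in\mathbb{R}^m. \tag{1}$$

Tang and Nehorai [1] studied how well an unbiased estimator can do this in Gaussian noise. Their main result [1, Theorem 1] is a constrained Cramér–Rao bound (CRB) on the mean-square error (MSE) matrix. They also proved that, for an identifiable model with $m<np$, the scalar MSE is infinite wherever the rank of $X$ is below its prescribed maximum $r$ [1, Theorem 4].

In this paper, we derive both theorems at full strength from the inequality $e^2\ge 2eS-S^2$. Here $e$ is a linear functional of the estimation error, and $S$ is a sum of normalized likelihood differences. The only integral needed is the Gaussian moment generating function. We then show that, when $m<np$, exact local unbiasedness forces an infinite scalar MSE at every matrix of rank at most $r$. This corrects the statement in the abstract of [1] that the infinite MSE is confined to a set of measure zero. We do not revisit the analysis of random sampling in [1, Theorems 2 and 3].

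Earlier derivations of the constrained CRB follow two main routes. The first, taken in [1], is that of Gorman and Hero [2]. It starts from a matrix form of the Hammersley–Chapman–Robbins bound [3], [4] and passes to a limit. The second works with the score function. Marzetta [5] gave a short derivation of this kind for equality constraints and nonsingular Fisher information, and Stoica and Ng [6] removed the nonsingularity assumption. Ben-Haim and Eldar [7], [8] characterized when finite variance is impossible and treated sparse vectors. Recently, Do and Lozano [9] covered arbitrary constraint sets through the span of the tangent cone, with fixed-rank matrices as an example.

Our ingredients are classical. Testing an estimator against a linear combination of likelihood ratios is due to Barankin [10]. Expanding a square appears in [5], [6], and in scalar form it underlies the variational formula for the $\chi^2$-divergence. Polyanskiy and Wu [11, Sec. 7.13 and Ch. 29] use that formula, with a choice of direction, to obtain the unconstrained CRB. The feasible directions we use are those of [1]. Our simplification is to select the desired direction first, split it into feasible pieces, and add the corresponding likelihood ratios with equal weights.

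Section II sets up the model and proves the scalar inequality. Section III deduces the constrained CRB and compares the proof with earlier ones. Section IV treats the infinite MSE, and Section V concludes.

## II. Model Assumptions and a Scalar Barankin Type Inequality

Fix $1\le r\le\min(n,p)$. We identify a matrix $X$ with the vector $x=\operatorname{vec}(X)$ of its stacked columns, and write $\mathcal{X}_r$ for the set of matrices of rank at most $r$. Model (1) becomes

$$y=Ax+w,\qquad w\sim\mathcal{N}(0,\Sigma), \tag{2}$$

with $A\in\mathbb{R}^{m\times np}$ and $\Sigma$ positive definite. Put $J=A^T\Sigma^{-1}A$, and let $f_z$ be the density of $\mathcal{N}(Az,\Sigma)$. The symbol $\mathbb{E}$ denotes expectation under $f_x$. For every $u\in\mathbb{R}^{np}$,

$$\frac{f_{x+u}(y)}{f_x(y)}=\exp\Big(u^TA^T\Sigma^{-1}w-\tfrac12u^TJu\Big),\qquad \mathbb{E}\exp\big(u^TA^T\Sigma^{-1}w\big)=\exp\Big(\tfrac12u^TJu\Big), \tag{3}$$

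where $w=y-Ax$.

An estimator is any measurable map $\hat x:\mathbb{R}^m\to\mathbb{R}^{np}$. It is *unbiased at* $z$ if it is integrable under $f_z$ with mean $z$. As in [1], it is *locally unbiased at* $x\in\mathcal{X}_r$ if it is unbiased at all points of $\mathcal{X}_r$ in some ball about $x$. It is *globally unbiased* if it is unbiased on all of $\mathcal{X}_r$.

We measure the error by

$$Q_x(a)=\mathbb{E}\big(a^T(\hat x-x)\big)^2,\qquad \mathrm{MSE}_x=\mathbb{E}\|\hat x-x\|_2^2,$$

both of which may be infinite. The MSE matrix $\Sigma_x=\mathbb{E}(\hat x-x)(\hat x-x)^T$, when finite, satisfies $a^T\Sigma_xa=Q_x(a)$. In all cases, $\Sigma_x\ge C$ means that $Q_x(a)\ge a^TCa$ for every $a$.

Call $\nu$ *feasible at* $x$ if $x+t\nu\in\mathcal{X}_r$ for all real $t$. A sum of feasible directions need not be feasible, but it still gives a bound.

**Proposition 1:** Let $\hat x$ be locally unbiased at $x\in\mathcal{X}_r$, and let $\nu=\nu_1+\dots+\nu_N$ with each $\nu_i$ feasible at $x$. Then, for every $a\in\mathbb{R}^{np}$,

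$$Q_x(a)\ge 2a^T\nu-\nu^TJ\nu. \tag{4}$$

*Proof:* For small $t>0$, set

$$e=a^T(\hat x-x),\qquad \rho_i=\frac{f_{x+t\nu_i}}{f_x},\qquad S=\frac1t\sum_{i=1}^N(\rho_i-1).$$

Unbiasedness gives $\mathbb{E}e=0$ and $\mathbb{E}e\rho_i=t\,a^T\nu_i$. By (3), $\mathbb{E}\rho_i=1$ and $\mathbb{E}\rho_i\rho_j=\exp(t^2\nu_i^TJ\nu_j)$. Thus the right-hand side of $e^2\ge2eS-S^2$ is integrable, and

$$Q_x(a)\ge 2a^T\nu-\sum_{i,j=1}^N\frac{\exp(t^2\nu_i^TJ\nu_j)-1}{t^2}. \tag{5}$$

As $t\to0$, the sum tends to $\sum_{i,j}\nu_i^TJ\nu_j=\nu^TJ\nu$. ∎

## III. The Constrained Cramér–Rao Bound for Locally Unbiased Estimators

In this section, we obtain the main theorem of [1] by one choice of $\nu$ in (4).

### A. Derivation of the Bound

Write the singular value decomposition of $X\in\mathcal{X}_r$ as $X=U_0\Lambda_0V_0^T$, where $U_0$ and $V_0$ have $r$ columns. The diagonal matrix $\Lambda_0$ may be singular. Let $[U_0\ U_1]$ and $[V_0\ V_1]$ be orthogonal matrices, and define

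$$P=[\,V_1\otimes U_0\quad V_0\otimes U_0\quad V_0\otimes U_1\,]. \tag{6}$$

This matrix has $(n+p)r-r^2$ orthonormal columns. Since $(V\otimes U)\operatorname{vec}(M)=\operatorname{vec}(UMV^T)$, every vector in its column space has the form

$$\operatorname{vec}(U_0R)+\operatorname{vec}(LV_0^T),\qquad R\in\mathbb{R}^{r\times p},\quad L\in\mathbb{R}^{n\times r}. \tag{7}$$

**Theorem 1 ([1, Theorem 1]):** Let $x\in\mathcal{X}_r$, and suppose $\operatorname{rank}(AP)=(n+p)r-r^2$. Every estimator that is locally unbiased at $x$ satisfies

$$\Sigma_x\ge C:=P\,[P^TA^T\Sigma^{-1}AP]^{-1}P^T. \tag{8}$$

*Proof:* The rank assumption makes $P^TJP$ invertible, and $CJC=C$. Given $a$, take $\nu=Ca$, which has the form (7). Both terms of (7) are feasible at $x$, because

$$X+tU_0R=U_0(\Lambda_0V_0^T+tR),\qquad X+tLV_0^T=(U_0\Lambda_0+tL)V_0^T$$

have rank at most $r$. Hence (4) gives

$$Q_x(a)\ge 2a^TCa-a^TCJCa=a^TCa.\qquad ∎$$

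**Corollary 1 ([1, Corollary 1]):** Under the assumptions of Theorem 1, $\mathrm{MSE}_x\ge\operatorname{tr}\big([P^TJP]^{-1}\big)$.

*Proof:* Sum $Q_x(a)\ge a^TCa$ over the standard basis vectors, and use $P^TP=I$. ∎

The proof needs less than local unbiasedness. Suppose that $\hat x$ is unbiased at $x$, and that its bias at $x+t\nu_i$ exists and is $o(t)$ whenever $\nu_i$ has the form $\operatorname{vec}(U_0R)$ or $\operatorname{vec}(LV_0^T)$. Then (5) only gains a term $o(1)$, so (8) still holds.

In this larger class of *first-order unbiased* estimators, the bound is attained by the oracle estimator $CA^T\Sigma^{-1}y$. Indeed, $CJP=P$, so this estimator is unbiased on the column space of $P$, which contains $x$ and all the directions above. Its covariance is $CJC=C$.

### B. Comparison With Existing Derivations

The proof in [1] invokes [2, Lemma 2], which rests on a matrix inequality involving the pseudoinverse of a Gram matrix of test points and on a limit of that inequality. In our proof the weights are fixed in advance, so this Gram matrix is never inverted. Only the sum of its entries appears, in (5). The only matrix inverted is the one in the statement.

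The score-based proofs [5]–[9] first differentiate the mean of the estimator under the integral sign. This step must be assumed, or justified by a separate convergence argument, since the estimator is an arbitrary measurable function. They then apply a matrix covariance inequality, obtained in [9] from a generalized Schur complement lemma. Our proof needs neither step. The estimator has disappeared from the right-hand side of (5) before any limit is taken, and the remaining limit is $(\exp(bt^2)-1)/t^2\to b$.

The set $\mathcal{X}_r$ enters only through the two factorizations in the proof of Theorem 1. No defining equations, local parametrization, or description of the tangent cone is required, and ranks below $r$ need no separate treatment. This economy uses the Gaussian formulas (3). The results of [2], [5]–[9] also apply to other noise models.

## IV. Infinite Scalar MSE for Underdetermined Measurements

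In this section, we assume $m<np$, so that $A$ has a nonzero null vector.

### A. Matrices of Rank Less Than $r$

A second choice of $\nu$ in (4) gives [1, Theorem 4]. The assumptions made there that $A$ has rank $m$ and that the model is identifiable are not needed.

**Theorem 2:** Suppose $m<np$ and $\operatorname{rank}(X)<r$. Every estimator that is locally unbiased at $x$ has $\mathrm{MSE}_x=\infty$. In particular, every globally unbiased estimator has infinite worst-case scalar MSE over $\mathcal{X}_r$.

*Proof:* Changing one entry of $X$ raises its rank by at most one. Thus every vector is a sum of feasible directions, namely its coordinate components. Take a unit vector $a$ with $Aa=0$, and put $\nu=sa$ in (4). Then

$$\mathrm{MSE}_x\ge Q_x(a)\ge 2s\qquad\text{for every }s>0.$$

For the last assertion, take $X=0$. ∎

This argument replaces Lemmas 4 and 5 of [1], which concern the invertibility of the Gram matrix and the limiting behavior of its inverse. The analogous result for sparse vectors is due to Ben-Haim and Eldar [8].

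### B. Matrices of Any Rank at Most $r$

We now remove the restriction on the rank. The argument is not needed for Theorems 1 and 2. It relies on the following classical fact about exponential families, whose proof is given in the Appendix.

**Lemma 1:** If $\psi:\mathbb{R}^m\to\mathbb{R}$ is measurable and $\mathbb{E}\psi(y)^2<\infty$, then $g(z)=\int\psi(y)f_z(y)\,dy$ is finite for all $z\in\mathbb{R}^{np}$ and extends to an entire function on $\mathbb{C}^{np}$.

**Theorem 3:** Let $\hat x$ be locally unbiased at an arbitrary point $x\in\mathcal{X}_r$. Then $Q_x(a)=\infty$ for every $a$ outside the row space of $A$. In particular, $\mathrm{MSE}_x=\infty$ if $m<np$.

*Proof:* Suppose $Q_x(a)<\infty$, and apply Lemma 1 to $\psi=a^T\hat x$. We first show that

$$g(z)=a^Tz\qquad\text{for all }z\in\mathcal{X}_r. \tag{9}$$

Factor $X=L_0R_0$ and $Z=L_1R_1$ with inner dimension $r$, where $z=\operatorname{vec}(Z)$. Define

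$$z(s)=\operatorname{vec}\Big(\big[(1-s)L_0+sL_1\big]\big[(1-s)R_0+sR_1\big]\Big).$$

For real $s$, this polynomial curve lies in $\mathcal{X}_r$, with $z(0)=x$ and $z(1)=z$. The entire function $s\mapsto g(z(s))-a^Tz(s)$ vanishes for all small real $s$, by local unbiasedness. It therefore vanishes at $s=1$, which proves (9).

The coordinate axes lie in $\mathcal{X}_r$, so (9) gives $\nabla g(0)=a$. If $Ak=0$, then $f_{tk}=f_0$ for all real $t$, so $g(tk)$ is constant and $a^Tk=0$. Hence $a$ lies in the row space of $A$. ∎

For matrix completion, Theorem 3 says that a locally unbiased estimator has infinite MSE in every unobserved entry. The row space condition is the right one: if $a=A^Tc$, then $c^Ty$ is unbiased for $a^Tx$ and has finite variance.

Locally unbiased estimators can nevertheless exist when $m<np$. Take $n=p=2$, $r=1$, and $\Sigma=I$, and let $Y_{11},Y_{12},Y_{21}$ be noisy observations of the corresponding entries of $X$. Following Voinov [12], put

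$$\phi(u)=\int_0^\infty\exp\big(-su-s^2/2\big)\,ds.$$

If $X_{11}>0$, Tonelli's theorem gives $\mathbb{E}\phi(Y_{11})=\int_0^\infty \exp(-sX_{11})\,ds=1/X_{11}$. Estimate each observed entry by its observation, and estimate $X_{22}=X_{12}X_{21}/X_{11}$ by $Y_{12}Y_{21}\phi(Y_{11})$. By independence, this estimator is unbiased at every rank-one matrix with $X_{11}>0$. By Theorem 3, its MSE is infinite at each of them.

Thus, when $m<np$, Corollary 1 is valid but cannot be tight under exact local unbiasedness. It is a sharp benchmark for the first-order unbiased estimators of Section III-A.

The closest work to Theorem 3 that we know is that of Jung, Schmutzhard, and Hlawatsch [13]. They use the analyticity of mean functions in exponential families to study when a reduction of the parameter set leaves the minimum variance unchanged. We apply the same continuation idea along curves in $\mathcal{X}_r$, and then differentiate at the zero matrix. The nonexistence results of Somekh-Baruch, Leshem, and Saligrama [14] are of a different kind. They concern estimators that take values in a constraint set whose closure has an extreme point, whereas we place no restriction on the values of $\hat x$.

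## V. Conclusion

For linear measurements in Gaussian noise, we derived the two main lower bounds of [1] for locally unbiased estimators from the scalar inequality (4). Under the rank condition of Theorem 1, the choice $\nu=Ca$ gives the constrained CRB. When $m<np$, a null vector of $A$ gives an infinite MSE at matrices of rank less than $r$, and analytic continuation extends this conclusion to all of $\mathcal{X}_r$. For underdetermined measurements, the CRB should therefore be read as a bound on first-order unbiased estimators, among which it is attained.

## Appendix
## Proof of Lemma 1

*Proof:* For $z\in\mathbb{C}^{np}$, define

$$F(z,y)=\psi(y)\exp\Big((z-x)^TA^T\Sigma^{-1}w-\tfrac12(z-x)^TJ(z-x)\Big),\qquad w=y-Ax.$$

For each $y$, this is an entire function of $z$. On any bounded set of $z$, there is a constant $c$ such that

$$|F(z,y)|\le c\,|\psi(y)|\exp(c\|w\|_2).$$

The right-hand side is integrable under $f_x$ by the Cauchy–Schwarz inequality, since $w$ is Gaussian. Hence $\mathbb{E}F(z,y)$ is finite, and it is continuous in $z$ by dominated convergence. The theorems of Fubini and Morera show that it is holomorphic in each coordinate. Being also continuous, it is entire. By (3), it equals $g(z)$ for real $z$. ∎

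## References

[1] G. Tang and A. Nehorai, "Lower bounds on the mean-squared error of low-rank matrix reconstruction," *IEEE Trans. Signal Process.*, vol. 59, no. 10, 2011, doi: 10.1109/TSP.2011.2161471.

[2] J. D. Gorman and A. O. Hero, "Lower bounds for parametric estimation with constraints," *IEEE Trans. Inf. Theory*, vol. 36, no. 6, pp. 1285–1301, 1990.

[3] J. M. Hammersley, "On estimating restricted parameters," *J. Roy. Stat. Soc. Ser. B*, vol. 12, no. 2, pp. 192–240, 1950.

[4] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Stat.*, vol. 22, no. 4, pp. 581–586, 1951.

[5] T. L. Marzetta, "A simple derivation of the constrained multiple parameter Cramér–Rao bound," *IEEE Trans. Signal Process.*, vol. 41, no. 6, pp. 2247–2249, 1993.

[6] P. Stoica and B. C. Ng, "On the Cramér–Rao bound under parametric constraints," *IEEE Signal Process. Lett.*, vol. 5, no. 7, pp. 177–179, 1998.

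[7] Z. Ben-Haim and Y. C. Eldar, "On the constrained Cramér–Rao bound with a singular Fisher information matrix," *IEEE Signal Process. Lett.*, vol. 16, no. 6, pp. 453–456, 2009.

[8] Z. Ben-Haim and Y. C. Eldar, "The Cramér–Rao bound for estimating a sparse parameter vector," *IEEE Trans. Signal Process.*, vol. 58, no. 6, pp. 3384–3389, 2010. See also arXiv:0905.4378.

[9] H. Do and A. Lozano, "Cramér–Rao bound for arbitrarily constrained sets," arXiv:2601.19539, 2026.

[10] E. W. Barankin, "Locally best unbiased estimates," *Ann. Math. Stat.*, vol. 20, no. 4, pp. 477–501, 1949.

[11] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge, U.K.: Cambridge Univ. Press, 2025.

[12] V. G. Voinov, "Unbiased estimation of powers of the inverse of mean and related problems," *Sankhyā Ser. B*, vol. 47, pp. 354–364, 1985.

[13] A. Jung, S. Schmutzhard, and F. Hlawatsch, "The RKHS approach to minimum variance estimation revisited: Variance bounds, sufficient statistics, and exponential families," arXiv:1210.6516, 2012.

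[14] A. Somekh-Baruch, A. Leshem, and V. Saligrama, "On the non-existence of unbiased estimators in constrained estimation problems," arXiv:1609.07415, 2016.
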